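# Fast Generalization Bounds for Convex and Nonconvex CVaR Support Vector Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classifier β-SVC minimizes the conditional value-at-risk (β-CVaR) of the negative margin. It coincides with ν-SVC when the minimum is negative, and with the nonconvex Extended ν-SVC in general. Takeda bounded its test error by $1-\beta$ plus the square root of a complexity term, and such a square root remains in the best margin bound for arbitrary hyperplanes.

We show that optimality removes this square root, with or without convexity. Let $\alpha<0$ be the value-at-risk of an optimal solution for $m$ examples in a ball of radius $B$. Then the test error is at most $1-\beta+\tilde O(B^2/(\alpha^2m))$ plus a sampling term that does not depend on the margin. Neither the dimension nor the size of the minimum CVaR enters. For $\alpha>0$ the corresponding lower bound holds. In the convex case, an example shows that every term is sharp up to constants when the failure probability is polynomially small.

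**Keywords:** support vector machines, conditional value-at-risk, extended ν-SVM, margin bounds, fast rates

## 1 Introduction

Let $(v_i,y_i)$, $i=1,\dots,m$, be independent examples from an unknown distribution $P$. The labels are $\pm1$, and the feature vectors lie in the ball of radius $B$ of a Hilbert space. A hyperplane $(w,b)$ with $\|w\|=1$ defines the classifier $h(v)=\mathrm{sign}(\langle w,v\rangle+b)$. We want to bound its test error $R[h]=P\{h(v)\ne y\}$ by quantities available after training.

The ν-SVC of Schölkopf et al. [13] allows a fraction $\nu$ of the examples to violate the margin. Perez-Cruz et al. [11] enlarged the range of $\nu$ through a nonconvex formulation. Gotoh and Takeda [5] and Takeda [14] interpreted both methods as minimizing the β-CVaR $\phi$ of the losses $-y_i(\langle w,v_i\rangle+b)$, where $\nu=1-\beta$. Following [14], we call this model β-SVC.

Let $\alpha\le\phi$ be the value-at-risk (β-VaR) of these losses. The main result of [14] (Proposition 3.2 and Theorem 3.3; see also [15]) concerns $\phi<0$. It states that, with probability at least $1-\delta$,

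$$R[h]\le \nu+c\sqrt{\frac1m\Big(\frac{(1+B^2)^2}{\phi^2}\log (2m)+\log\frac2\delta\Big)},\tag{1}$$

and that convex β-SVC minimizes the right-hand side. The same paper gives (1) with $\alpha$ in place of $\phi$ when $\alpha<0$, and a lower bound of the same form when $\alpha>0$.

Put $K=4B^2/\alpha^2$, $\Gamma=K\log(e+m/K)$ and $\theta=\log(e/\delta)$. The best margin bound for arbitrary hyperplanes is due to Larsen and Schalburg [9]. For $\alpha<0$ it gives

$$R[h]\le \nu+c\Big(\sqrt{\frac{\nu\log(e/\nu)\,K}{m}}+\frac{\Gamma}{m}+\sqrt{\frac{\nu\theta}{m}}+\frac\theta m\Big).\tag{2}$$

Their theorem matches a lower bound of Grønlund, Kamma and Larsen [6], so an improvement must use more than the fraction of margin errors.

Two earlier results do use optimality. Hanneke and Kontorovich [7] proved $R[h]\le c(K+\theta)/m$ for the hard margin SVM without offset on separable data. Campi and Garatti [3] bounded the risk of the convex soft margin SVM through its number of support vectors, which can be as large as $m$ in high dimension.

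Our purpose is to remove the first square root from (2) for β-SVC. We prove that every optimal solution with $\alpha<0$ satisfies

$$R[h]\le \nu+c\Big(\frac{\Gamma}{m}+\sqrt{\frac{\nu\theta}{m}}+\frac\theta m\Big)\tag{3}$$

in the convex case. In the nonconvex case the same holds with $\Gamma\log(e\Gamma)$ in place of $\Gamma$. The coefficient of $\nu$ is exactly one. Unlike (1), the bound does not diverge as $\phi$ approaches zero.

Table 1 compares the results. For example, fix $\beta$ and $\delta$ and let $K=\sqrt m$. Up to logarithms, the excess over $\nu$ falls from $m^{-1/4}$ to $m^{-1/2}$.

Table 1: Complexity terms for fixed $\beta$, $B$ and $K\le m$. Each bound also has a sampling term.

| case | Takeda [14] | from [9] | this paper |
|---|---|---|---|
| convex, $\phi<0$ | $\sqrt{K\log m/m}$ | $\sqrt{K/m}$ | $K\log(e+m/K)/m$ |
| nonconvex, $\alpha<0\le\phi$ | $\sqrt{K\log m/m}$ | $\sqrt{K/m}$ | $K\log^2m/m$ |
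| nonconvex, $\alpha>0$ (lower bound) | $\sqrt{K\log m/m}$ | $\sqrt{K/m}$ | $K\log^2m/m$ |

The proof compares the number of training points with clearly deficient margin to the allowance $\nu m$. If there is much slack between them, the slack absorbs the square root. If there is little slack, duality in the convex case forces different samples to produce nearly the same error region, so the deviation is small. In the nonconvex case, global optimality creates the additional slack that is needed.

Several tools are borrowed:

- Gaussian perturbation of the weight vector comes from PAC-Bayesian margin theory [8].
- We use mutual information as in [16], and at several scales as in [1].
- We use localization in the spirit of [2], and conditioning on a failure event as in [10].
- Averaging the optimality conditions and testing them against a mean separator is the central step of [7], where it serves a different purpose.

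Section 2 describes the model and its dual certificates. Section 3 proves the error bounds, Section 4 shows their sharpness, and Section 5 lists what remains open.

## 2 β-SVC and Its Dual Certificates

The feature space $\mathcal H$ is a separable real Hilbert space of dimension $r\in[2,\infty]$, fixed before the sample is drawn, and $\|v\|\le B$ almost surely. We write $[x]^+=\max\{x,0\}$. The letter $c$ denotes a positive absolute constant that may change between occurrences, and $a\lesssim a'$ means $a\le ca'$.

### 2.1 The Classification Model

Let $\beta\in(0,1)$, $\nu=1-\beta$ and $f_i=-y_i(\langle w,v_i\rangle+b)$. The empirical β-VaR and β-CVaR are

$$\alpha_\beta(w,b)=\min\{\alpha:\ \#\{i:f_i>\alpha\}\le\nu m\},\tag{4}$$

$$\phi_\beta(w,b)=\min_\alpha\Big\{\alpha+\frac1{\nu m}\sum_i[f_i-\alpha]^+\Big\}=\max_{\mu\in[0,1]^m,\ \sum\mu_i=\nu m}\ \frac1{\nu m}\sum_i\mu_if_i.\tag{5}$$

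The minimum in (5) is attained at $\alpha_\beta(w,b)$ [12]. We use (5) for all $w$, so that $\phi_\beta$ is positively homogeneous. β-SVC is the problem

$$\phi^*_\beta=\inf\{\phi_\beta(w,b):\ w\in\mathcal H,\ \|w\|=1,\ b\in\mathbb R\}.\tag{6}$$

An *optimal solution* always means a global minimizer. The *convex case* is $\phi_\beta^*<0$ and the *nonconvex case* is $\phi^*_\beta\ge0$. All statements concern $\beta>\beta_{\min}:=1-2\min\{m_+,m_-\}/m$, where $m_\pm$ are the class sizes.

**Lemma 2.1** *Every optimal solution satisfies $|b|\le B$.*

Proof: Put $p=\alpha+b$ and $q=\alpha-b$. After multiplication by $\nu m$, the first objective in (5) becomes

$$\Big(\frac{\nu m}2p+\sum_{y_i=1}[-\langle w,v_i\rangle-p]^+\Big)+\Big(\frac{\nu m}2q+\sum_{y_i=-1}[\langle w,v_i\rangle-q]^+\Big).$$

Since $0<\nu m/2<m_\pm$, each bracket is strictly decreasing below $-B$ and strictly increasing above $B$. Hence $|p|,|q|\le B$ at a minimizer. ∎

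### 2.2 Normalization and the Duality Gap

Let $\|w\|=1$, $|b|\le B$ and $\alpha=\alpha_\beta(w,b)\ne0$. In $\mathcal H\times\mathbb R$ define

$$z=\frac{y}{\sqrt2}\Big(\frac vB,1\Big),\qquad u=\frac{\sqrt2}{|\alpha|}(Bw,b),\qquad K(w,b)=\frac{4B^2}{\alpha^2},\tag{7}$$

and let $\Pi$ be the projection onto $\mathcal H$. Then $\|z\|\le1$, $\|u\|^2\le K(w,b)$ and $\langle u,z_i\rangle=-f_i/|\alpha|$. Since $|\alpha|\le2B$, we also have $K(w,b)\ge1$ and $\|\Pi u\|\ge1/2$. We identify $P$ with the law of $z$, so that

$$P\{\langle u,z\rangle<0\}\le R[h]\le P\{\langle u,z\rangle\le0\}.$$

Now consider any $u$ with $\|\Pi u\|\ge1/2$ and any $\mu\in[0,1]^m$. Write $t_i=\langle u,z_i\rangle$ and $G=\sum_i\mu_iz_i$. For $k>0$, call $(u,\mu)$ *$k$-admissible* if

$$\sum_i\mu_i\le k,\qquad G=\Pi G,\qquad s:=k-\#\{i:t_i<3/4\}\ge0.$$

We call $s$ the *slack* of the pair. Its *gap* is the following sum of nonnegative terms:

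$$\Delta=\sum_i(1-\mu_i)[1-t_i]^++\sum_i\mu_i[t_i-1]^++\big(\|G\|\|\Pi u\|-\langle G,u\rangle\big).\tag{8}$$

**Lemma 2.2** *Let $\|w\|=1$, $|b|\le B$ and $\alpha=\alpha_\beta(w,b)<0$, and let $u$ be given by (7). There is $\mu$ such that $(u,\mu)$ is $k$-admissible for every $k\ge\nu m$ and*

$$\Delta=\nu m\,\frac{\phi_\beta(w,b)+[-\phi^*_\beta]^+}{|\alpha|}.$$

*Moreover, $G=0$ if $\phi^*_\beta\ge0$.*

Proof: The set $\mathcal M=\{\mu\in[0,1]^m:\sum\mu_i=\nu m,\ \sum\mu_iy_i=0\}$ is nonempty, so $\phi_\beta(0,b)\ge0$ for all $b$. By homogeneity, the infimum of $\phi_\beta$ over $\|w\|\le1$ and $b\in\mathbb R$ is $-[-\phi_\beta^*]^+$. The minimax theorem applied to (5) therefore gives $\mu\in\mathcal M$ with $\|\sum\mu_iy_iv_i\|=\nu m[-\phi^*_\beta]^+$. Admissibility follows from (4).

The right-hand side of (8) simplifies to $\sum_i[1-t_i]^+-\nu m+\|G\|\|\Pi u\|$. By (5), the first two terms add up to $\nu m\,\phi_\beta(w,b)/|\alpha|$. The last term equals $\nu m[-\phi^*_\beta]^+/|\alpha|$. ∎

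## 3 Generalization Error Bounds

For $K\ge1$ let

$$\Gamma(K)=K\log(e+m/K),\qquad\tilde\Gamma(K)=\Gamma(K)\log(e\Gamma(K)).$$

Both functions are increasing and at least $\log(e+m)$. Doubling $K$ multiplies either of them by a factor between $1.1$ and $4$.

### 3.1 The Duality Gap Controlling the Square-Root Term

We allow the sample $S=(z_1,\dots,z_m)$ to have any law $Q$ of bounded relative entropy $\mathrm{KL}(Q\|P^m)$. Later, $Q$ will be $P^m$ conditioned on a failure event. For a function $F(W,z)$ that depends on a random variable $W$, write

$$SF=\sum_iF(W,z_i),\qquad PF=\int F(W,z)\,dP(z).$$

Mutual information is denoted by $I(\cdot\,;\cdot)$.

**Lemma 3.1** *Let $H\ge\max\{1,\ \mathrm{KL}(Q\|P^m)+I(S;W)\}$.*

*(a) If $F$ is bounded below, then $E\,SF\le H+mE\,P(e^F-1)$.*

*(b) If $0\le F\le1$, then $E\,SF\le2mE\,PF+H$ and $mE\,PF\le2E\,SF+2H$.*

*(c) If $|F|\le1$, then $E|SF-mPF|\lesssim\sqrt{H\,mE\,P|F|}+H$.*

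Proof: The conditional law of $S$ given $W$ has average relative entropy at most $H$ with respect to $P^m$. The Donsker–Varadhan inequality gives $E\,SF\le H+mE\log Pe^F$, which implies (a). Applying (a) to $F$ and $-F$ gives (b).

For (c), append the sign $\epsilon$ of $SF-mPF$ to $W$, which adds at most $\log2$ to the information. Apply (a) to $\lambda\epsilon F$, use $e^x-1\le x+x^2$ for $|x|\le1$, and optimize over $\lambda\in(0,1]$. ∎

We need two Gaussian estimates. Let $\xi$ be a standard Gaussian vector independent of $S$, and let $u=u(S)$ satisfy $\|u\|^2\le K$. The capacity bounds for the Gaussian channel [4] are

$$I(S;u+\sigma\xi)\le\frac K{2\sigma^2},\qquad I(S;u+\sigma\xi)\le\frac{r+1}2\log\Big(1+\frac K{(r+1)\sigma^2}\Big)\quad(r<\infty).\tag{9}$$

For $r=\infty$, $\xi$ is a sequence of independent normal coordinates and $\langle\xi,z\rangle$ is the corresponding series. It converges almost surely below, because every law we use is absolutely continuous with respect to one under which $z$ and $\xi$ are independent.

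Next, suppose that $Ee^{\lambda\zeta}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, and let $a\ge\sigma^2$. Then

$$E\big(e^{[|\zeta|-a]^+}-1\big)\le2e^{-a^2/(2\sigma^2)}.\tag{10}$$

Indeed, $e^{[x]^+}-1\le e^{\lambda x}$ for $\lambda\ge1$, and we take $\lambda=a/\sigma^2$.

The following estimate is the basis of all our upper bounds.

**Proposition 3.2** *Let $k>0$, $K,\theta\ge1$ and $\mathrm{KL}(Q\|P^m)\le\theta$. Let $(u,\mu)$ be a $k$-admissible pair that depends measurably on $S\sim Q$, with $\|u\|^2\le K$. Put*

$$\ell=\log(e+m/K),\quad \Gamma=K\ell,\quad X_0=u+\frac{\xi_0}{\sqrt{512\ell}},\quad J=\Big\lfloor\frac{\|G\|}{\|\Pi u\|}\Big\rfloor,\quad \iota=I(S;X_0)+I(S;J),$$

*where $\xi_0$ is an independent standard Gaussian vector. Then $\iota\lesssim\Gamma$ and*

$$mE\,P\{\langle u,z\rangle\le0\}\le k-\tfrac12Es+c\Big(\sqrt{\iota\min\{E\Delta,k\}}+\Gamma+\sqrt{k\theta}+\theta\Big).\tag{11}$$

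Proof: Since $0\le J\le2m$, (9) gives $\iota\lesssim\Gamma$.

*Step 1: Noisy observations and a second sample.* Let $\Lambda=\Gamma+\theta$, and let $L\ge1$ be the least integer with $8^L\ge\Lambda/\theta$. For $0\le l\le L$ put

$$X_l=u+\sigma_l\xi_l,\qquad\sigma_l^2=8^l/(512\ell),$$

with independent standard Gaussian vectors $\xi_l$. By (9),

$$\theta+I(S;X_l)\lesssim8^{-l}\Lambda\quad(0\le l\le L),\qquad I(S;X_L)\lesssim\theta.\tag{12}$$

Let $Y=(X_0,X_L,J)$. Its components are independent given $S$, so $I(S;Y)\lesssim\iota+\theta\lesssim\Lambda$.

Given $X_L$, draw $(S',Y')$ from the conditional law of $(S,Y)$, independently of everything else. Thus $Y$ and $Y'$ share the component $X_L$, and the two copies are exchangeable. Primes will mark objects built from the second copy. By conditional independence,

$$I(S;Y,Y')=I(S;Y)\lesssim\iota+\theta,\qquad I(S';S,Y)=I(S';X_L)\lesssim\theta,\tag{13}$$

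and the same holds with the copies interchanged.

*Step 2: Replacing $u$ by its conditional mean.* Define

$$\bar u=E[u\mid Y],\qquad g(z)=\min\{1,[1-2\langle\bar u,z\rangle]^+\},\qquad d(z)=\big[|\langle u-\bar u,z\rangle|-\tfrac18\big]^+.$$

Put $x_i=\langle\bar u,z_i\rangle$ and $D=Sd$. We first show that

$$mE\,Pd\le4K,\qquad ED\lesssim\Lambda.\tag{14}$$

We have $d\le d_1+d_2$, where

$$d_1(z)=\big[|\langle X_0-u,z\rangle|-\tfrac1{16}\big]^+,\qquad d_2(z)=\big[|\langle X_0-\bar u,z\rangle|-\tfrac1{16}\big]^+.$$

For fixed $z$, the variable $\langle X_0-u,z\rangle$ is centered Gaussian with variance at most $\sigma_0^2$, and $\langle X_0-\bar u,z\rangle$ is its conditional expectation given $Y$. By Jensen's inequality, (10) applies to both. Hence $E(e^{d_j(z)}-1)\le2e^{-\ell}\le2K/m$ for $j=1,2$.

This proves the first part of (14). It also gives $E\,Sd_1\le2K$, because $\xi_0$ is independent of $S$. Finally, Lemma 3.1(a) with $W=Y$ gives $E\,Sd_2\lesssim\Lambda$.

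Next, for every fixed $z$,

$$\Pr\{\langle u,z\rangle\le0\mid Y\}\le g(z)+8E[d(z)\mid Y].$$

To see this, let $x=\langle\bar u,z\rangle$. If $x\le0$, then $g(z)=1$. If $x>1/4$, then $\langle u,z\rangle\le0$ forces $d(z)\ge1/8$. If $0<x\le1/4$, take conditional expectations in $\langle u,z\rangle\le\frac12\mathbf 1\{\langle u,z\rangle>0\}+d(z)$. Integrating over $z$ gives

$$mE\,P\{\langle u,z\rangle\le0\}\le mE\,Pg+32K.\tag{15}$$

If $t_i\ge3/4$ and $g(z_i)>0$, then $d(z_i)\ge1/8$. Consequently

$$\bar s:=k-Sg+8D\ \ge\ s\ \ge\ 0.\tag{16}$$

Set $T=E\bar s+E\Delta+\Lambda$.

*Step 3: Consequences of the gap.* We use the pointwise inequalities

$$g(z_i)\le2[1-t_i]^++2d(z_i),\qquad[-x_i]^+\le[1-t_i]^++d(z_i),$$

$$[x_i]^+\le2(1-g(z_i))+[t_i-1]^++d(z_i).$$

The first one and (8) give

$$\sum_i(1-\mu_i)g(z_i)\le2\Delta+2D.\tag{17}$$

It follows that $\sum_i\mu_i(1-g(z_i))\le k-Sg+2\Delta+2D\le\bar s+2\Delta$. The third inequality then gives $\sum_i\mu_i[x_i]^+\le2\bar s+5\Delta+D$. Since $\sum_i\mu_ix_i=\langle G,\bar u\rangle$, the second one gives

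$$\sum_i[-x_i]^++\langle G,\bar u\rangle\le2\bar s+6\Delta+2D.\tag{18}$$

We now compare $\bar G=E[G\mid Y]$ with $\Pi\bar u$. Write $G=\kappa a$, where $\kappa=\|G\|/\|\Pi u\|$, $a\in\mathcal H$ and $\|a\|=\|\Pi u\|$. (Take $a=\Pi u$ if $G=0$.) The last term of (8) equals $\kappa\|a-\Pi u\|^2/2$.

Let $\bar a=E[a\mid Y]$. Because $J=\lfloor\kappa\rfloor$ is a component of $Y$, we have $\|\bar G-J\bar a\|\le\sqrt K$. Thus

$$\|\bar G\|\|\Pi\bar u\|-\langle\bar G,\bar u\rangle\le\frac J2\|\bar a-\Pi\bar u\|^2+2K\le E[\Delta\mid Y]+2K.$$

Taking expectations in (18), we obtain

$$E\sum_i[-x_i]^++E\big[\|\bar G\|\|\Pi\bar u\|\big]\lesssim T.\tag{19}$$

*Step 4: Negative scores on the second sample.* We claim that

$$E\sum_i[-\langle\bar u,z_i'\rangle]^+\lesssim T.\tag{20}$$

Use $[x]^+\le4\min\{1,[x]^+\}+[x-4]^+$. For the bounded part, apply Lemma 3.1(b) twice with $W=Y$, passing from $S'$ to $P$ and from $P$ to $S$. By (13) and (19), this part is $\lesssim T$.

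For the other part, note that $\bar u=E[u\mid Y,S']$. Put $\tau_i=-\langle u,z'_i\rangle$. By Jensen's inequality it suffices to prove

$$E\sum_i[\tau_i-4]^+\lesssim E\sum_i[-t_i-1]^++\Lambda.\tag{21}$$

Indeed, $[-t_i-1]^+\le[-x_i]^++d(z_i)$, so the right-hand side is $\lesssim T$. With $A=4^L$, we decompose

$$[\tau-4]^+\le3\sum_{l=1}^L4^l\,\mathbf 1\{\tau>4^l\}+[\tau-4A]^+.\tag{22}$$

Fix $1\le l\le L$. A centered Gaussian of variance at most $\sigma_l^2$ exceeds $4^l/4$ with probability at most $\exp(-16\cdot2^l\ell)\le8^{-l}K/m$. We alternate Lemma 3.1(b), first with $W=u$ and then with $W=X_l$, with this tail bound. By (12) and (13),

$$\begin{aligned}E\,\#\{i:\tau_i>4^l\}&\lesssim mE\,P\{-\langle u,z\rangle>4^l\}+8^{-l}\Lambda\\&\lesssim mE\,P\{-\langle X_l,z\rangle>\tfrac34 4^l\}+8^{-l}\Lambda\\&\lesssim E\,\#\{i:-\langle X_l,z_i\rangle>\tfrac344^l\}+8^{-l}\Lambda\\&\lesssim E\,\#\{i:-t_i>\tfrac124^l\}+8^{-l}\Lambda.\end{aligned}$$

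Since $\sum_{l\ge1}4^l\mathbf 1\{x>4^l/2\}\lesssim[x-1]^+$, the sum over $l$ in (22) is bounded as required in (21).

For the last term of (22), put $q(z)=[|\langle X_L-u,z\rangle|/A-1]^+$. By (10), for fixed $z$,

$$E(e^{q(z)}-1)\le2\exp(-256\cdot2^L\ell)\le2\cdot8^{-L}K/m.$$

Hence $E\,Sq\lesssim8^{-L}\Lambda$, since $\xi_L$ is independent of $S$. Lemma 3.1(a) with $W=(u,X_L)$, together with (12) and (13), gives $E\,S'q\lesssim8^{-L}\Lambda$. Moreover,

$$[\tau_i-4A]^+\le[-\langle X_L,z_i'\rangle-3A]^++Aq(z'_i),$$

$$[-\langle X_L,z_i\rangle-3A]^+\le[-t_i-2A]^++Aq(z_i).$$

The pairs $(S',X_L)$ and $(S,X_L)$ have the same law, so these two inequalities can be chained in expectation. As $A8^{-L}\le1$, this proves (21) and hence (20).

*Step 5: The functions $g$ and $g'$ are close.* Let $\mathcal A=\{\|\bar G'\|\le\|\bar G\|\}$, an event determined by $(Y,Y')$. Since $E[G'\mid Y,Y']=\bar G'$,

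$$E\big[\mathbf 1_{\mathcal A}\langle G',\bar u\rangle\big]=E\big[\mathbf 1_{\mathcal A}\langle\bar G',\bar u\rangle\big]\le E\big[\|\bar G\|\|\Pi\bar u\|\big]\lesssim T.$$

Adding (20) gives $E[\mathbf 1_{\mathcal A}\sum_i\mu'_i[\langle\bar u,z'_i\rangle]^+]\lesssim T$. At the point $z'_i$,

$$[g'-g]^+\le g'(1-g)\le(1-\mu_i')g'+2\mu'_i[\langle\bar u,z_i'\rangle]^+.$$

Using (17) for the second copy, we get $E[\mathbf 1_{\mathcal A}S'[g'-g]^+]\lesssim T$. Lemma 3.1(b) with $W=(Y,Y')$ turns this into $mE[\mathbf 1_{\mathcal A}P[g'-g]^+]\lesssim T$.

Outside $\mathcal A$, the event obtained by interchanging the copies occurs. By exchangeability,

$$mE\min\{P[g'-g]^+,\ P[g-g']^+\}\lesssim T.$$

Define

$$V=mE\,P|g-g'|,\qquad Z=E|mPg-Sg|.$$

The quantity $P|g-g'|$ equals twice the minimum above plus $|Pg-Pg'|$. Also $|Sg-k|\le\bar s+8D$ by (16). Therefore

$$V\lesssim T+E|mPg-k|\lesssim T+Z.\tag{23}$$

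Separately, Lemma 3.1(b) and (16) give

$$V\le2mE\,Pg\lesssim k+\Lambda.\tag{24}$$

*Step 6: Conclusion.* Apply Lemma 3.1(c) to $g-g'$ with $W=(Y,Y')$, and to $g'$ with $W=Y'$. By (13) and (24),

$$Z\lesssim\sqrt{(\iota+\theta)V}+\sqrt{\theta(k+\Lambda)}+\Lambda\lesssim\sqrt{\iota V}+\sqrt{k\theta}+\Lambda.$$

Insert either (23) or (24). In the first case, absorb $\sqrt{\iota Z}$ into the left-hand side at a cost of $c\iota$. The better of the two bounds gives

$$Z\lesssim\sqrt{\iota E\bar s}+\sqrt{\iota\min\{E\Delta,k\}}+\sqrt{k\theta}+\Lambda.$$

By (16), $mE\,Pg\le k-E\bar s+8ED+Z$. The contribution of $\sqrt{\iota E\bar s}$ to this bound is at most $\frac12E\bar s+c\iota$. Now (14), (15) and $\bar s\ge s$ yield (11). ∎

We pass from expectations to probabilities by *conditioning*. Suppose that, for every $Q$ with $\mathrm{KL}(Q\|P^m)\le\theta$ and every selection from some class of pairs, the expected error is at most $a$. Let $\mathcal E$ be the event that some pair in the class has error greater than $a$. Then $P^m(\mathcal E)<e^{-\theta}$.

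Otherwise $Q=P^m(\cdot\mid\mathcal E)$ would have relative entropy at most $\theta$, and selecting a violating pair on $\mathcal E$ would give a contradiction. Our classes are Borel, so the Jankov–von Neumann theorem provides a selection that is measurable for the completed measure. Lower bounds are treated in the same way.

The first consequence concerns arbitrary hyperplanes.

**Proposition 3.3** *Let $\delta\in(0,1)$ and $\theta=\log(em/\delta)$. With probability at least $1-\delta$, the following holds for all $\beta>\beta_{\min}$ and all $(w,b)$ with $\|w\|=1$, $|b|\le B$ and $\alpha_\beta(w,b)<0$:*

$$R[h]\le\nu+c\Big(\sqrt{\frac{\nu\gamma\,\Gamma}{m}}+\frac\Gamma m+\sqrt{\frac{\nu\theta}m}+\frac\theta m\Big),$$

*where*

$$\Gamma=\Gamma(K(w,b)),\qquad\gamma=\min\Big\{1,\ \frac{\phi_\beta(w,b)+[-\phi_\beta^*]^+}{|\alpha_\beta(w,b)|}\Big\}.$$

Proof: For integers $k,K,N\in[1,m]$, consider the $k$-admissible pairs with $\|u\|^2\le K$ and $\min\{\Delta,k\}\le N$. Every selection from this class has $\min\{E\Delta,k\}\le N$. Apply (11) and conditioning with $3\theta$ in place of $\theta$, and take a union bound over the $m^3$ classes.

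Given $\beta$ and $(w,b)$, use Lemma 2.2 with $k=\lceil\nu m\rceil$, $K=\lceil K(w,b)\rceil$ and the least possible $N$, which is at most $\nu m\gamma+2$. If $K(w,b)>m$, the claim is trivial. ∎

Since $\gamma\le1$, this implies (1) and its VaR version up to constants. It also shows what minimizing the CVaR achieves: the coefficient $\sqrt\gamma$ of the square-root term is driven to zero in the convex case.

### 3.2 Convex Case of β-SVC

**Theorem 3.4** *Fix $\beta,\delta\in(0,1)$ and put $\theta=\log(e/\delta)$. With probability at least $1-\delta$, if $\beta>\beta_{\min}$ and $\phi^*_\beta<0$, then every optimal solution $(w,b)$ satisfies*

$$R[h]\le(1-\beta)+c\Big(\frac{\Gamma(K(w,b))}m+\sqrt{\frac{(1-\beta)\theta}m}+\frac\theta m\Big).$$

Proof: Let $k=\nu m$. Here $\alpha_\beta(w,b)\le\phi^*_\beta<0$, so Lemmas 2.1 and 2.2 give a $k$-admissible pair with $\Delta=0$.

Let $K_0$ be the least $K\ge1$ with $\Gamma(K)\ge\sqrt k$, and put $K_j=2^jK_0$. Apply (11) and conditioning with $K_j$ and $\theta+j$. Outside an event of probability at most $\sum_{j\ge0}e^{-\theta-j}<\delta$, for all $j$, every optimal solution with $K(w,b)\le K_j$ satisfies

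$$mR[h]\le k+c\big(\Gamma(K_j)+\sqrt{k(\theta+j)}+\theta+j\big).$$

Since $\Gamma(K_j)\ge1.1^j\max\{1,\sqrt k\}$, we have $\sqrt{kj}+j\lesssim\Gamma(K_j)$. For the least $j$ with $K(w,b)\le K_j$, we also have $\Gamma(K_j)\le4\Gamma(K(w,b))+\sqrt k$. This proves the claim. ∎

By Proposition 3.3, the same bound holds for all $\beta$ at once when $\theta=\log(em/\delta)$. Thus $\beta$ may be tuned on the training set.

### 3.3 Nonconvex Case of β-SVC

When $\phi_\beta^*>0$, the gap is positive even at an optimal solution. However, a random perturbation of $w$ increases its norm on average, and by global optimality it must then increase the CVaR. This is possible only if many losses lie near the VaR, which gives slack proportional to the gap.

**Lemma 3.5** *Let $\phi^*_\beta\ge0$, and let $(w,b)$ be an optimal solution with $\alpha=\alpha_\beta(w,b)\ne0$. Let $k=\nu m$, $K\ge K(w,b)$, $\omega=\min\{1,r/\Gamma(K)\}$ and $a_i=(f_i-\alpha)/|\alpha|$. For an absolute constant $c_0>0$,*

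$$\min\big\{k-\#\{i:a_i>\tfrac14\},\ \ \#\{i:a_i>-\tfrac14\}-k\big\}\ \ge\ c_0\,\omega\,\frac{k\phi^*_\beta}{|\alpha|}-16K.$$

Proof: By (4), the left-hand side is nonnegative, so we may assume $\phi^*_\beta>0$. Then $r<\infty$, because a unit vector orthogonal to the sample has zero CVaR with $b=0$.

Let $\tilde w=w+\sigma\xi$, where $\xi$ is standard Gaussian in $\mathcal H$ and $\sigma^2=1/(128\Gamma(K))$. Expectations in this proof are over $\xi$. Averaging first over the component of $\xi$ along $w$ gives

$$E\|\tilde w\|\ge E\sqrt{1+\sigma^2\chi^2_{r-1}}\ge1+c\,\omega.$$

The last step uses $\Pr\{\chi^2_{r-1}\ge(r-1)/2\}\ge1/12$, which follows from the Paley–Zygmund inequality. By optimality and homogeneity,

$$E\phi_\beta(\tilde w,b)\ge\phi^*_\beta\,E\|\tilde w\|\ge(1+c\,\omega)\phi^*_\beta.\tag{25}$$

The perturbation adds to each $a_i$ a centered Gaussian $\zeta_i$ with variance at most $\sigma^2K/4=1/(512\log(e+m/K))$. By (10), $\epsilon_i=[|\zeta_i|-1/8]^+$ satisfies $\sum_iE\epsilon_i\le2K$. Checking the two cases of each indicator shows that

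$$[a_i+\zeta_i-\tfrac18]^+\le[a_i]^++(\zeta_i-\tfrac18)\mathbf 1\{a_i>\tfrac14\}+\epsilon_i,$$

$$[a_i+\zeta_i+\tfrac18]^+\le[a_i]^++(\zeta_i+\tfrac18)\mathbf 1\{a_i>-\tfrac14\}+\epsilon_i.$$

Use the thresholds $\alpha+|\alpha|/8$ and $\alpha-|\alpha|/8$ in (5) for $\phi_\beta(\tilde w,b)$, and take expectations. This gives

$$\frac{k}{|\alpha|}\big(E\phi_\beta(\tilde w,b)-\phi^*_\beta\big)\le\frac18\min\big\{k-\#\{a_i>\tfrac14\},\ \#\{a_i>-\tfrac14\}-k\big\}+2K.$$

Comparison with (25) completes the proof. ∎

In low dimension the lemma gives less slack, but by (9) the information $\iota$ is smaller as well. The dimension cancels between the two.

**Theorem 3.6** *Fix $\beta,\delta\in(0,1)$, and put $\theta=\log(e/\delta)$ and*

$$\varepsilon(w,b)=c\Big(\frac{\tilde\Gamma(K(w,b))}m+\sqrt{\frac{(1-\beta)\theta}m}+\frac\theta m\Big).$$

*With probability at least $1-\delta$, if $\beta>\beta_{\min}$ and $\phi^*_\beta\ge0$, then every optimal solution satisfies*

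$$R[h]\le(1-\beta)+\varepsilon(w,b)\quad\text{if }\alpha_\beta(w,b)<0,$$

$$R[h]\ge(1-\beta)-\varepsilon(w,b)\quad\text{if }\alpha_\beta(w,b)>0.$$

Proof: Let $k=\nu m$. We first prove both bounds in expectation, for arbitrary $K,\theta\ge1$. Let $\mathrm{KL}(Q\|P^m)\le\theta$, and let an optimal solution of the stated type with $K(w,b)\le K$ be selected $Q$-almost surely. Write $\Gamma$ and $\tilde\Gamma$ for the values at $K$, and take $\omega$ from Lemma 3.5. By (9),

$$I(S;X_0)\lesssim\min\{\Gamma,\ r\log(e\Gamma)\}\le\omega\tilde\Gamma.\tag{26}$$

Suppose first that $\alpha<0$. Lemma 2.2 gives $G=0$ and $\Delta=k\phi^*_\beta/|\alpha|$. Thus $J=0$ and $\iota\lesssim\omega\tilde\Gamma$. The condition $a_i>1/4$ is equivalent to $t_i<3/4$, so Lemma 3.5 reads $\omega\Delta\lesssim s+K$. Hence

$$\sqrt{\iota E\Delta}\lesssim\sqrt{\tilde\Gamma\,(Es+K)}.$$

The term $-\frac12Es$ in (11) absorbs this at a cost of $c\tilde\Gamma$. We obtain

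$$mE\,R[h]\le k+c(\tilde\Gamma+\sqrt{k\theta}+\theta).$$

Suppose next that $\alpha>0$. Then $\phi^*_\beta/\alpha\ge1$, and $a_i>-1/4$ is equivalent to $t_i<-3/4$. Let $F(z)=\mathbf 1\{\langle X_0,z\rangle<-3/8\}$. For fixed $z$, the noise $\langle X_0-u,z\rangle$ exceeds $3/8$ with probability at most $K/m$, and likewise for its negative. With Lemma 3.5 this gives

$$E\,SF\ge(1+c_0\omega)k-17K,\qquad mE\,R[h]\ge mE\,PF-K.$$

If $mE\,PF<k$, then Lemma 3.1(c) and (26) give

$$mE\,PF\ge(1+c_0\omega)k-c\Big(\sqrt{k\omega\tilde\Gamma}+\tilde\Gamma+\sqrt{k\theta}+\theta\Big).$$

The term $c_0\omega k$ absorbs the first square root at a cost of $c\tilde\Gamma$. Therefore, whether or not $mE\,PF<k$,

$$mE\,R[h]\ge k-c(\tilde\Gamma+\sqrt{k\theta}+\theta).$$

Finally, apply conditioning and the union bound from the proof of Theorem 3.4, with $\tilde\Gamma$ in place of $\Gamma$ and failure probability $\delta/2$ for each sign of $\alpha$. ∎

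## 4 Sharpness of the Bounds

The next construction shows that the remaining terms occur for optimal solutions. As in lower bounds for arbitrary hyperplanes [6], the logarithm comes from points that the sample misses. Here we must also make the optimizer misclassify them.

**Theorem 4.1** *Let $k=(1-\beta)m$ satisfy $8\le k\le m/2$. Let $16\le K\le e^{-16}m$ and $0<\theta\le m/4$. There is a distribution on a Euclidean space, with $B=\sqrt2$, for which the following holds with probability at least $e^{-\theta}/(8k)$. We have $\beta>\beta_{\min}$ and $\phi^*_\beta<0$, and an optimal solution satisfies $64K\le K(w,b)\le264K$ and*

$$mR[h]\ge k+\frac{K\log(m/K)}{64}+\frac{\sqrt{k\theta}+\theta}8.$$

Proof: Set

$$n=\lfloor k/2\rfloor-1,\qquad d=\lceil\sqrt{mK}\rceil,\qquad\zeta=\frac1{40d},\qquad\eta=\frac{k-2n-\zeta}{2n}\in(0,1),$$

$$a=\max\{\sqrt{n\theta/2},\ \theta/4\},\qquad p=\frac{2n+a}m\le\frac34.$$

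Define $q$ by $(1-q)^{m-2n}=K/d$. Using $x/2\le1-e^{-x}\le x$ on $[0,1]$, we get $q\ge\log(m/K)/(4m)$ and $dq\le1/2$.

Let $e_0,\dots,e_d$ be orthonormal. Draw a uniform label $y$ independently of a vector $x$, and put $v=yx$. With probability $p$, let $x=-\eta e_0$. Conditionally on the opposite event, let

- $x=e_0+e_j$ with probability $q$, for each $j=1,\dots,d$;
- $x=x_F:=(1-K/d)e_0-\frac1{4d}\sum_{j=1}^de_j$ with probability $1/4$;
- $x=e_0$ with the remaining probability, which is at least $1/4$.

*The event.* First require that $-\eta e_0$ occurs exactly $n$ times with each label. For the binary relative entropy $\mathrm{kl}$,

$$m\,\mathrm{kl}(2n/m\,\|\,p)\le\frac{a^2}{mp(1-p)}\le\frac{4a^2}{2n+a}\le\theta.$$

The standard bound $\binom Nj\ge e^{NH(j/N)}/\sqrt{8j(1-j/N)}$, with $H$ the binary entropy [4], shows that this requirement has probability at least

$$\frac{e^{-\theta}}{4\sqrt n}\cdot\frac1{2\sqrt n}\ge\frac{e^{-\theta}}{4k}.$$

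Condition on it, and let $U$ be the set of $j$ for which $e_0+e_j$ is not drawn. Then $E|U|=K$. The corresponding indicators are negatively correlated, so $\mathrm{Var}\,|U|\le K$. Hence $K/2\le|U|\le2K$ with probability at least $3/4$.

Since $m\ge16e^{16}$, with probability at least $3/4$ the vector $x_F$ occurs and $e_0$ occurs at least twice with each label. All the requirements hold together with probability at least $e^{-\theta}/(8k)$. They imply $m_\pm\ge n+2>k/2$, that is, $\beta>\beta_{\min}$.

*The solution.* Put

$$\tau=4K/|U|\in[2,8],\qquad\hat w=e_0-\tau\sum_{j\in U}e_j,\qquad w=\hat w/\|\hat w\|,\qquad b=0.$$

On the sample, $\langle\hat w,x_i\rangle$ equals $-\eta$ at $2n$ points and $1$ at all the others. Thus $\alpha_\beta(w,0)=-1/\|\hat w\|$ and $k\phi_\beta(w,0)=-\zeta/\|\hat w\|$. In particular, $K(w,0)=8(1+4K\tau)\in[64K,264K]$.

To certify optimality, let $\kappa=\zeta/\|\hat w\|^2$ and assign weights $\mu_i$ as follows. Give weight $1$ to every copy of $-\eta e_0$, weight $4d\tau\kappa$ to one copy of $x_F$, and weight $\tau\kappa$ to one copy of each observed $e_0+e_j$. The last two groups have total weight at most $40d\zeta=1$. Since $1\le k/2-n<2$, weights in $[0,1]$ on the copies of $e_0$ can bring the total for each label to exactly $k/2$.

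The vectors $\sum_i\mu_ix_i$ and $\kappa\hat w$ agree in coordinates $1,\dots,d$. Both have inner product $\zeta$ with $\hat w$, so they are equal. By (5), for every unit vector $w'$ and every $b'$,

$$k\phi_\beta(w',b')\ge-\langle w',\kappa\hat w\rangle\ge-\zeta/\|\hat w\|.$$

Hence $(w,0)$ is optimal and $\phi_\beta^*<0$.

*The error.* The solution misclassifies $-\eta e_0$ and every $e_0+e_j$ with $j\in U$. Therefore

$$mR[h]\ge2n+a+m(1-p)q|U|\ge k-4+a+\frac{K\log(m/K)}{32}.$$

Finally, $K\log(m/K)/64\ge4$, and $n\ge k/4$ gives $a\ge(\sqrt{k\theta}+\theta)/8$. ∎

For $e^{-m/2}\le\delta<(8k)^{-2}$, take $\theta=\frac12\log(1/\delta)$. The event in Theorem 4.1 then has probability greater than $\delta$, so Theorem 3.4 is optimal up to the constant $c$ in this range.

The same construction with $\zeta=0$ has $\phi^*_\beta=0$. In the same range, the upper bound of Theorem 3.6 is therefore optimal up to the factor $\log(e\Gamma)$.

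## 5 Concluding Remarks

At an optimal solution of β-SVC with negative VaR, the test error exceeds $1-\beta$ by at most a sampling term and a complexity term of order $B^2/(\alpha^2m)$, up to logarithms. This holds on both sides of the convexity threshold. In the convex case the reason is a zero duality gap. In the nonconvex case the gap is compensated by slack that global optimality forces.

Some questions remain. We do not know whether the factor $\log(e\Gamma)$ in Theorem 3.6 is necessary, and Theorem 4.1 does not determine the best logarithm when $\delta$ is constant. Theorem 3.6 requires a global minimizer over a fixed feature space. For local minimizers, and for minimizers restricted to a proper subspace spanned by the sample, we have only Proposition 3.3. We have not treated regression.
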